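# Minimax Rates for the Hazard Ratio in Deep Extended Hazard Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Extended Hazard (DeepEH) model of Zhong, Mueller and Wang combines a baseline hazard, a time-scale function and a log hazard ratio. We determine how well the log hazard ratio can be estimated, with no identifiability condition on the baseline and no condition on the feature distribution. Let the log baseline be Hölder smooth of order $\gamma=1/\kappa_0\ge1$. Let the time-scale function and log hazard ratio lie in composite Hölder classes with entropy exponents $\kappa_1$ and $\kappa_2$. Under feature-independent censoring with bounded hazard, the minimax $L^2$ rate is

$$n^{-1/(2+\kappa)},\qquad \kappa=\kappa_0+\kappa_2-\frac{\kappa_0\kappa_2}{\max(\kappa_0,\kappa_1,\kappa_2)}.$$

Our bounds match up to constants, except for a factor $\log n$ when $\kappa_0=\max(\kappa_1,\kappa_2)$. They extend to feature-dependent censoring with bounded hazard if $\kappa_1\le\kappa_2$ or $\gamma<2+2/\kappa_1$, and an example shows that some such restriction is necessary. The lower bound holds even when the baseline is known. A further example, with a discrete design depending on $n$, shows that unpenalized joint fitting of the two DeepEH networks can miss the optimal rate by a power of $n$.

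## 1 Introduction

A feature can affect survival by multiplying a subject's risk or by changing the speed at which that risk evolves. The Cox model describes the first effect, and the accelerated failure time model ties the two together. The extended hazard (EH) model of Etezadi-Amoli and Ciampi [4] and Chen and Jewell [3] lets them vary separately. It is natural to ask how much accuracy in the hazard ratio is lost by allowing this freedom.

Zhong et al. [18] introduced the nonparametric version

$$\lambda(u|x)=\lambda_0\big(ue^{h_1(x)}\big)e^{h_2(x)}, \tag{1}$$

and fitted $h_1,h_2$ by neural networks, using the pseudo-likelihood of Tseng and Shu [16]. They place both functions in one composite Hölder class and state the rate $r_n\log^2n$, where $r_n$ is the regression rate of Schmidt-Hieber [15]. For the partially linear Cox model, Zhong et al. [19] showed that $r_n$ is minimax up to logarithms. More recent work treats inference for deep Cox models [5] and partially linear models without proportional hazards [1]. These models do not require separating two nonparametric effects of the same features.

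That separation is the main difficulty in (1). The EH model is unidentified when the baseline is Weibull [3], and Rubio et al. [14] documented flat likelihoods for parametric baselines close to the Weibull family. The assumptions of [18] admit a constant baseline, for which $h_1$ disappears from (1), so their statement about $h_1$ needs an additional condition. By contrast, $h_2$ is identified up to a constant whenever $\lambda_0$ is continuous and positive at zero, because $\lambda(0|x)=\lambda_0(0)e^{h_2(x)}$. Identification from short durations is familiar in mixed proportional hazard models, through the work of Ishwaran [8], Horowitz [7], and Ridder and Woutersen [12]. We know of no earlier minimax rate for $h_2$ in (1).

In this paper we find that rate for any pair of composite Hölder classes, under the conditions of Section 3.2 and up to a logarithm in one boundary case. When $h_1$ is the most complex component, the exponent lies strictly between those associated with $h_1$ and $h_2$. It also depends on the smoothness of the baseline, even if the baseline is known. When the two classes coincide, we identify the baseline smoothness needed to attain $r_n$ uniformly. Above this threshold, the factor $\log^2n$ can be removed.

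Our estimator extrapolates the hazard to time zero through a telescoping sum, with a smaller model for each successive term. Telescoping comes from multilevel Monte Carlo [6] and was applied to neural network regression by Lye et al. [11]. It works here because averaging over time turns $\lambda_0(ue^{h_1})$ into an infinitely smooth function of $h_1$, even when $\lambda_0$ is only Lipschitz.

## 2 Background

### 2.1 Extended Hazard Model

We observe $n$ independent copies of $(X,O,\Delta)$, where $X\in[0,1]^p$ has law $P_X$, $O=T\wedge C$ and $\Delta=1(T\le C)$. Given $X$, the event time $T$ and censoring time $C$ are independent, and $T$ has hazard (1) on the study period $[0,\tau]$. Write

$$g(x)=\lambda(0|x),\qquad y(u|x)=\mathbb P(O\ge u\mid X=x),\qquad \Lambda_0(u)=\int_0^u\lambda_0 .$$

A constant added to $h_2$ can be absorbed by $\lambda_0$. We therefore use the loss

$$d(\hat h,h)=\inf_{c\in\mathbb R}\|\hat h-h-c\|,$$

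where $\|\cdot\|$ is the norm of $L^2(P_X)$.

### 2.2 Composite Hölder Classes

Let $\mathcal C^\alpha(\mathbb D,B)$ be the Hölder ball of order $\alpha$ and radius $B$ on $\mathbb D$. Its norm adds the suprema of the derivatives of order below $\alpha$ and the Hölder seminorms of the highest of these derivatives.

As in [15, 18], a *composite class* consists of the functions $f_L\circ\cdots\circ f_0:[0,1]^p\to[-B,B]$. Layer $f_l$ maps a cube in $[-B,B]^{p_l}$ into the cube of the next layer. Each of its components depends on at most $p_l^*$ variables and has $\mathcal C^{\alpha_l}$ norm at most $B$. As in the lower bound of [15], we require $p_l^*\le\min(p_0,\ldots,p_l)$.

Put $\theta_l=\prod_{i>l}(\alpha_i\wedge1)$ and $\alpha_l^*=\alpha_l\theta_l$. The *entropy exponent* of the class is $\max_{0\le l\le L}p_l^*/\alpha_l^*$. Its *intrinsic dimension* $q$ and *effective smoothness* $\alpha^*$ are the values of $p_l^*$ and $\alpha_l^*$ at a maximizing layer.

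We consider two such classes $\mathcal H_1,\mathcal H_2$, with entropy exponents $\kappa_1,\kappa_2$ and intrinsic dimensions $q_1,q_2$. For baseline smoothness $\gamma$, set

$$\kappa_0=\frac1\gamma,\qquad \nu=\kappa_1\vee\kappa_2,\qquad \kappa=\kappa_0+\kappa_2-\frac{\kappa_0\kappa_2}{\kappa_0\vee\nu},\qquad \delta=\delta_n=n^{-1/(2+\kappa)}. \tag{2}$$

Note that $\kappa\ge\kappa_0\vee\kappa_2$. The regression rate for $\mathcal H_2$ is $r_n=n^{-1/(2+\kappa_2)}$.

An *$\epsilon$-net* of a class is a smallest subset that approximates every member within $\epsilon$ in supremum norm. The logarithm of its size is the *entropy* at $\epsilon$. Constants in $\lesssim$ and $\asymp$ may depend on the classes, $\gamma$, $B$ and $\tau$, but not on $n$ or the unknown parameters.

## 3 Methods

### 3.1 Multiscale Extrapolation to Time Zero

Fix a $C^\infty$ function $K$, compactly supported in $(0,1)$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for integers $1\le j<\gamma$. Let $K_t(u)=K(u/t)/t$. Choose a constant $t_0\le\min(1,\tau/2)$ such that $y\ge1/2$ on $[0,t_0]$, as the assumptions below permit. Define

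$$t_*=t_0\delta^{\kappa_0(1-\kappa_2/\nu)},\qquad \mathcal T=\{2^{-j}t_*:j\ge0,\ 2^{-j}t_*\ge t_0\delta^{\kappa_0}\},\qquad \epsilon_t=\Big(\frac{t^{\gamma\nu-1}}n\Big)^{1/(2+\nu)}.$$

Let $t_\circ=\frac12\min\mathcal T$ and $\mathcal T^+=\mathcal T\cup\{t_\circ\}$. We split the sample into three parts of size at least $\lfloor n/3\rfloor$ and use one for each step.

**Step 1: responses.** For $t\in\mathcal T^+$, compute a pilot hazard $\tilde\lambda_t$ by minimizing the sample mean of

$$Q_f=\frac1t\Big\{\int_0^{O\wedge t}f^2(u|X)\,du-2\Delta 1(O\le t)f(O|X)\Big\} \tag{3}$$

over a $\delta t^{\sigma-1}$-net of the model hazards restricted to $[0,t]\times[0,1]^p$. The constant $\sigma\in(0,1/2]$ is given in Appendix A.3. For a subject in either of the other parts, put

$$Z_t=\Delta K_t(O)+\int_{O\wedge t}^tK_t(u)\tilde\lambda_t(u|X)\,du. \tag{4}$$

The pilot is used only after the subject leaves the risk set. Its error is thus multiplied by the small probability of an early exit. Similar product biases underlie doubly robust pseudo-outcome regression [9].

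If censoring is known to be independent of the features, we instead use

$$Z_t=\frac{\Delta K_t(O)}{\hat G(O)\vee\frac12}, \tag{5}$$

where $\hat G$ is the Kaplan–Meier estimator of $G(u)=\mathbb P(C>u)$ from the first part.

**Step 2: corrections.** Let

$$\mathcal F=\{\Psi(f_1,f_2):f_i\in\mathcal H_i,\ \|\Psi\|_{C^k([-B,B]^2)}\le2B_k\},$$

where $k=\lceil2/\nu\rceil$ and $B_k$ is the constant of Lemma 5. For each $t\in\mathcal T$, let $\hat D_t$ be the least squares fit of $Z_{t/2}-Z_t$ on $X$ over an $\epsilon_t$-net of $t^\gamma\mathcal F$.

**Step 3: final regression.** Let $\hat g$ be the least squares fit of $Z_{t_*}+\sum_{t\in\mathcal T}\hat D_t(X)$ on $X$ over a $\delta$-net of $\{e^{c+f}:|c|\le B,\ f\in\mathcal H_2\}$. The estimator is $\hat h_2=\log\hat g$.

### 3.2 Theoretical Analysis

Fix $B\ge2$. We use the following assumptions, and give all proofs in the Appendix.

(A1) $h_1\in\mathcal H_1$ and $h_2\in\mathcal H_2$.

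(A2) $\log\lambda_0\in\mathcal C^\gamma([0,\tau e^B],B)$, where $\gamma\ge1$.

(A3) $C\le\tau$, and the conditional hazard of $C$ given $X$ exists and is at most $B$ on $[0,\tau)$.

(A4) Either (a) $\kappa_1\le\kappa_2$, or (b) $\gamma<2+2/\kappa_1$, or (c) $C$ is independent of $X$.

Assumption (A2) includes constant and nearly constant baselines. Assumption (A3) permits administrative censoring at $\tau$ and requires no smoothness in the features. Its hazard bound is not among the assumptions of [18]. Assumption (A4) is automatic if the two classes coincide, as they do in [18], or if $\gamma\le2$.

**Theorem 1** *There is $c>0$ such that, for every sufficiently large $n$, there exist a design $P_X$ and a baseline satisfying (A2) for which, with $C\equiv\tau$,*

$$\inf_{\hat h}\ \sup_{h_1\in\mathcal H_1,\,h_2\in\mathcal H_2}\mathbb P\{d(\hat h,h_2)\ge c\delta_n\}\ge\frac18 .$$

*The estimator may know both the design and the baseline. The design can be taken uniform on $[0,1]^p$ if $q_1=q_2$ or $\kappa_1\le\kappa_0\vee\kappa_2$.*

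The main construction uses the shifted Weibull baseline $\lambda_0(u)=(u+t)^\eta$ with $\eta\asymp t^\gamma$. Taking $h_2=-\eta h_1$ gives

$$\lambda(u|x)=\big(u+te^{-h_1(x)}\big)^\eta . \tag{6}$$

The two effects nearly cancel once $u\gg t$, which reduces the information about $h_2$ by the factor $t$. A richer class $\mathcal H_1$ allows this cancellation with a smaller $t$. The next theorem shows that no other construction gives a worse exponent.

**Theorem 2** *Under (A1)–(A4), with (4) used in cases (a) and (b) and (5) in case (c), the estimator of Section 3.1 satisfies*

$$\sup\ \mathbb E\,d(\hat h_2,h_2)\lesssim\delta_n\ell_n,\qquad \ell_n=\begin{cases}\log n,&\kappa_0=\kappa_1\vee\kappa_2,\\1,&\text{otherwise.}\end{cases}$$

*The supremum runs over all designs and all functions, baselines and censoring laws satisfying the assumptions.*

Under these assumptions, the EH model therefore retains the Cox exponent exactly when $\kappa_2\ge\kappa_0\vee\kappa_1$. However complex $h_1$ may be, $\kappa$ stays below $\kappa_2+1/\gamma$.

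For $\mathcal H_1=\mathcal H_2$, the rate theorem of [18] asks for $\lceil\alpha^*\rceil$ derivatives of the baseline. Within the range $\gamma\ge1$, Theorems 1 and 2 put the threshold for $h_2$ at $\alpha^*/q$. Above it, the minimax rate is exactly $r_n$. Below it, the minimax rate is the slower $n^{-\gamma/(2\gamma+1)}$.

## 4 Examples

### 4.1 The Three Regimes

The exponent takes the following forms.

| Largest entropy exponent | $\kappa$ | Comparison with $r_n$ |
|---|---|---|
| $\kappa_2$ (hazard ratio) | $\kappa_2$ | same exponent |
| $\kappa_0$ (baseline) | $\kappa_0$ | slower if $\kappa_0>\kappa_2$ |
| $\kappa_1$ (time scale) | $\kappa_2+\kappa_0(1-\kappa_2/\kappa_1)$ | slower if $\kappa_1>\kappa_2$ |

For instance, let $p=9$ and $\gamma=2$. Let $h_2$ be composed of $\mathcal C^2$ functions of three variables, as in the running example of [18], so that $\kappa_2=3/2$. If $h_1$ has the same structure, the minimax rate is $n^{-2/7}$. If $h_1$ is a general $\mathcal C^2$ function of all nine variables, a common class for the two functions gives only $n^{-2/13}$. The minimax rate for $h_2$, over all designs, is then $n^{-6/23}$.

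### 4.2 Joint Fitting of the Two Networks

Let $\mathcal H_1=\mathcal H_2$. Let $\mathcal G$ consist of the ReLU networks with $M$ hidden layers, at most $s$ nonzero parameters, all parameters in $[-1,1]$, and output bounded by a fixed $A>0$. We take the orders of magnitude in [18] to be attained: all hidden widths are $\gtrsim nr_n^2$, $s\asymp nr_n^2\log n$, and $2\log_2n\le M\lesssim\log n$.

Call $\mathcal L_n(g_1,g_2)$ an *unpenalized criterion* if it is a measurable function of $\{O_i,\Delta_i,g_1(X_i),g_2(X_i)\}_{i\le n}$ that is continuous in the fitted values. The DeepEH pseudo-likelihood is such a criterion, for any bandwidth and any continuous nonnegative kernel that is positive at zero. So is the log-likelihood with the true baseline. Zero penalty is permitted by the theorems of [18].

**Theorem 3** *There is $c>0$ such that, for every sufficiently large $n$, some model satisfying (A1)–(A3), with a finitely supported design, a nonconstant baseline and $C\equiv\tau$, has the following property. For any unpenalized criterion, with probability at least $1/8$ there is a maximizer $(\hat g_1,\hat g_2)$ over $\mathcal G\times\mathcal G$ with*

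$$d(\hat g_2,h_2)\ge c\,r_n^{2\gamma/(2\gamma+1)}.$$

If $\hat g_2$ is unique up to a constant on the support of the design, the bound applies to the estimator itself. In the first example above, it is $n^{-8/35}$, while Theorem 2 gives $n^{-2/7}$. The model varies with $n$, so Theorem 3 concerns worst-case performance and not asymptotics at a fixed truth.

### 4.3 Feature-Dependent Censoring

Assumption (A4) cannot simply be deleted. Censoring can change the composition of the risk set so that fine-scale variation in $h_1$ hides a change in $h_2$.

**Theorem 4** *Let $p=1$, $\mathcal H_i=\mathcal C^{1/\kappa_i}([0,1],B)$ and $\kappa_1\ge4+2\kappa_2$. For every $\gamma\ge1$ there is $c>0$ such that, for large $n$,*

$$\inf_{\hat h}\ \sup_{\text{(A1)–(A3)}}\mathbb P\Big\{d(\hat h,h_2)\ge c\,n^{-\frac{1+1/\kappa_1}{5/2+\kappa_2}}\Big\}\ge\frac18,$$

*where the supremum includes the design and the censoring law.*

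For any $\gamma>2$ and $\kappa_2$, this is polynomially slower than $\delta_n$ once $\kappa_1$ is large enough. Thus $\gamma=2$ is the largest baseline smoothness at which (2) gives the minimax exponent for all pairs of classes under (A1)–(A3) alone.

## 5 Conclusion

The hazard ratio in the DeepEH model can be estimated uniformly over baselines for which the time-scale function cannot. Under (A1)–(A4), its minimax exponent is the function (2) of the complexities of the three model components.

Some questions remain. Our bounds differ by $\log n$ when $\kappa_0=\kappa_1\vee\kappa_2$, and we do not determine the rate when (A4) fails. For a fixed uniform design, Theorem 1 does not cover the case $q_1\ne q_2$ with $\kappa_1>\kappa_0\vee\kappa_2$. Finally, our estimator uses the class parameters and searches finite nets, so we make no claim of adaptivity or computational efficiency.

# Appendix

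## A Proofs of Theorems

### A.1 Preliminary Lemmas

Fix $\phi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has all its positive powers in $C^\infty$. One choice is $\exp\{-\chi(z)/(1-z^2)\}$ on $(-1,1)$, where $\chi\ge0$ is smooth, zero on $[-\frac12,\frac12]$ and one near $\pm1$. For a vector $z$, put $\phi(z)=\prod_j\phi(z_j)$. The first lemma follows the constructions of [15].

**Lemma 1** *(i) The entropy of $\mathcal H_i$ at $\epsilon$ is $\lesssim1+\epsilon^{-\kappa_i}$.*

*(ii) There is $c>0$ such that the following holds. If $1\le q\le q_i$, $0<w\le1$, $|a|\le cw^{q_i/\kappa_i}$, and finitely many points $z_v\in\mathbb R^q$ are $2w$-separated in maximum norm, then $a\sum_v\phi((x_{1:q}-z_v)/w)$ belongs to $\mathcal H_i$.*

*Proof.* (i) By Whitney extension, each component of layer $l$ extends to $[-B,B]^{p_l^*}$ with Hölder norm $\lesssim1$. A Hölder ball of order $\alpha$ on a $q$-dimensional cube has entropy $\lesssim1+\epsilon^{-q/\alpha}$ [10]. For $\epsilon\le1$, approximate layer $l$ within $\epsilon^{1/\theta_l}$ and clip its output to $[-B,B]$. Since layer $j$ is $(\alpha_j\wedge1)$-Hölder, the error in the composition is $\lesssim\epsilon$. There are boundedly many choices of active variables, so the entropy is $\lesssim\sum_l\epsilon^{-p_l^*/\alpha_l^*}$.

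(ii) Let $l$ be the maximizing layer, so that $q_i/\kappa_i=\alpha_l\theta_l$. Let the earlier layers copy $x_{1:q}$, and let layer $l$ compute

$$|a|^{1/\theta_l}\sum_v\phi^{1/\theta_l}\big((x_{1:q}-z_v)/w\big).$$

At most one summand is nonzero at any point, and the $\mathcal C^{\alpha_l}$ norm is $\lesssim|a|^{1/\theta_l}w^{-\alpha_l}\le c^{1/\theta_l}$. Each later layer $j$ applies $z\mapsto z^{\alpha_j\wedge1}$ on $[0,1]$. Set unused outputs to zero and multiply the final output by the sign of $a$. The copying and power maps have norm at most $2\le B$. ∎

The next lemma is a form of Assouad's lemma [17].

**Lemma 2** *For $\omega\in\{0,1\}^m$, let $P_\omega$ be laws of the data and $f_\omega$ functions with $d^2(f_\omega,f_{\omega'})\ge\epsilon^2|\omega-\omega'|_1/m$. Suppose that the laws at neighboring vertices are within $1/2$ in total variation. Then every estimator satisfies*

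$$2^{-m}\sum_\omega P_\omega\{d(\hat f,f_\omega)\ge\epsilon/6\}\ge1/8 .$$

*Proof.* Let $f_{\hat\omega}$ be closest to $\hat f$, so that $d(\hat f,f_\omega)\ge d(f_{\hat\omega},f_\omega)/2$. Under a uniform $\omega$, each coordinate of $\hat\omega$ is wrong with probability at least $1/4$. Since $|\hat\omega-\omega|_1\le m$, this distance is at least $m/8$ with probability at least $1/8$. Finally, $2\sqrt8<6$. ∎

We check the total variation condition through Pinsker's inequality. Suppose that two models share the design and censoring law, and that their hazards are bounded above and away from zero. Their Kullback–Leibler divergence per observation is

$$\mathrm{KL}=\mathbb E\int_0^\tau y\Big\{\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big\}du\ \lesssim\ \mathbb E\int_0^\tau(\log\lambda-\log\lambda')^2du. \tag{7}$$

**Lemma 3** *There is $c_0\in(0,1]$ such that, for $0<t\le1$ and $\eta=c_0t^\gamma$, the baseline $(u+t)^\eta$ satisfies (A2). Take two models with this baseline, a common design and censoring law, $|h_1|,|h_1'|\le B$, $h_2=-\eta h_1$ and $h_2'=-\eta h_1'$. Then*

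$$\mathrm{KL}\lesssim t\,\|h_2-h_2'\|^2 .$$

*Proof.* Let $f(u)=\eta\log(u+t)$. Then $\|f\|_\infty\lesssim c_0t^\gamma\{1+\log(1/t)\}\lesssim c_0$, and $\|f^{(j)}\|_\infty\le(j-1)!\,\eta t^{-j}$ for $j\ge1$. For small $c_0$, this proves (A2) when $\gamma=1$. When $\gamma>1$, let $j=\lceil\gamma\rceil-1$. The remaining seminorm is bounded by

$$|f^{(j)}(u)-f^{(j)}(u')|\lesssim\eta t^{-j}\min(1,|u-u'|/t)\le c_0|u-u'|^{\gamma-j}.$$

By (6), $|\log\lambda-\log\lambda'|\lesssim\eta|h_1-h_1'|\,t/(u+t)$. Apply (7), using $\int_0^\infty t^2(u+t)^{-2}du=t$. ∎

We also need a standard oracle inequality for finite classes.

**Lemma 4** *Let $\mathcal N$ be a finite subset of a normed space, and let $\mu$ be a point of that space. Suppose that the losses $Q_f$, $f\in\mathcal N$, satisfy*

$$\mathbb EQ_f=\|f-\mu\|^2+\mathrm{const},\qquad|Q_f-Q_{f'}|\le V,\qquad\mathbb E(Q_f-Q_{f'})^2\le V\|f-f'\|^2 .$$

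*Then the empirical minimizer from $n$ independent observations satisfies*

$$\mathbb E\|\hat f-\mu\|\lesssim\min_{f\in\mathcal N}\|f-\mu\|+\sqrt{V(1+\log|\mathcal N|)/n}.$$

*Proof.* Let $f^*$ attain the minimum, and put $z=V(x+\log|\mathcal N|)/n$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, every $f\in\mathcal N$ satisfies

$$(\mathbb E-\mathbb E_n)(Q_f-Q_{f^*})\le\sqrt{2z}\,\|f-f^*\|+z\le\tfrac12\|f-\mu\|^2+\tfrac12\|f^*-\mu\|^2+3z .$$

Taking $f=\hat f$ gives $\|\hat f-\mu\|^2\le3\|f^*-\mu\|^2+6z$. Integrate over $x$. ∎

In particular, consider least squares with uniformly bounded candidates and a response $W$ satisfying $|W|\lesssim1/t$ and $\mathbb E(W^2|X)\lesssim1/t$, where $t\le1$. Then $Q_f-Q_{f'}=(f-f')(f+f'-2W)$, so the lemma applies with $\mu=\mathbb E(W|X)$ and $V\asymp1/t$.

### A.2 Proof of Theorem 1

We first construct a design and functions $\psi_1,\ldots,\psi_m$ with three properties:

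- They are nonzero on disjoint sets whose union has probability at most $1/2$.
- They satisfy $\|\psi_v\|^2\asymp1/m$.
- With $\psi_\omega=\sum_v\omega_v\psi_v$, the function $a\psi_\omega$ agrees $P_X$-almost everywhere with a member of $\mathcal H_i$ whenever $|a|\le cm^{-1/\kappa_i}$.

By Cauchy–Schwarz, the first two properties give

$$d^2(\psi_\omega,\psi_{\omega'})\ge\tfrac12\|\psi_\omega-\psi_{\omega'}\|^2\gtrsim|\omega-\omega'|_1/m. \tag{8}$$

For the uniform design and a given $i$, put $w=m^{-1/q_i}/8$. The cube $[0,\frac12]^{q_i}$ contains $m$ nonoverlapping cubes of side $2w$, and we use the bumps of Lemma 1(ii) on them. This serves both classes if $q_1=q_2$. For $m=1$, the function $\phi(8x_1-1)$ serves both classes in all cases.

For general $q_1,q_2,m$, put $w_i=\frac14\{4(m+1)\}^{-1/q_i}$. Choose points $x^{(0)},\ldots,x^{(m)}\in[0,1]^p$ successively so that their first $q_i$ coordinates are $2w_i$-separated, for both $i=1,2$. This is possible because each chosen point excludes volume at most $(4w_1)^{q_1}+(4w_2)^{q_2}=1/\{2(m+1)\}$. Give $x^{(0)}$ mass $1/2$ and every other point mass $1/(2m)$. Let $\psi_v$ be the indicator of $x^{(v)}$. Lemma 1(ii) gives the third property for both classes.

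We now distinguish three cases, with $c_1$ a small constant.

*Case 1: $\kappa_2$ is largest.* Take $m=\lceil\delta^{-\kappa_2}\rceil$ and the uniform construction for $\mathcal H_2$. Put $\lambda_0=1$, $h_1=0$ and $h_2=c_1\delta\psi_\omega$. By (7), the divergence between neighboring sample laws is $\lesssim c_1^2n\delta^2/m\le c_1^2$.

*Case 2: $\kappa_0$ is largest.* Take $m=1$ and $t=\delta^{\kappa_0}$.

*Case 3: $\kappa_1>\kappa_0\vee\kappa_2$.* Take $m=\lceil\delta^{-\kappa_2}\rceil$ and $t=\delta^{\kappa_0(1-\kappa_2/\kappa_1)}$.

In Cases 2 and 3, the identity $n\delta^2=\delta^{-\kappa}$ and the choice of $t$ give

$$\delta t^{-\gamma}\lesssim m^{-1/\kappa_1},\qquad\delta\lesssim m^{-1/\kappa_2},\qquad nt\delta^2\le m .$$

Use a construction that serves both classes and the baseline of Lemma 3. Set

$$h_1=c_1\delta t^{-\gamma}\psi_\omega,\qquad h_2=-\eta h_1=-c_0c_1\delta\psi_\omega .$$

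For small $c_1$, these agree almost everywhere with members of their classes. By Lemma 3, the divergence between neighboring sample laws is $\lesssim c_1^2nt\delta^2/m\le c_1^2$.

In every case, Pinsker's inequality, (8) and Lemma 2 complete the proof. ∎

### A.3 Proof of Theorem 2

Put $\iota=0$ if (4) is used and $\iota=1$ if (5) is used. Let $S(u|x)=\mathbb P(T>u|X=x)$ and

$$U_t(x)=\int K_t(u)\lambda(u|x)S(u|x)^\iota\,du .$$

**Lemma 5** *For $0<t\le t_0$, we have $U_t=g+t^\gamma\Psi_t(h_1,h_2)$, where $\|\Psi_t\|_{C^k([-B,B]^2)}\le B_k$ for every integer $k$. The constants $B_k$ do not depend on $t$ or on the baseline in (A2).*

*Proof.* Let $F(u,z)=\lambda_0(u)e^{-\iota z\Lambda_0(u)}$. With $(a,b)=(h_1(x),h_2(x))$,

$$\lambda(u|x)S(u|x)^\iota=e^bF(ue^a,e^{b-a}).$$

Let $R(u,z)$ be the remainder in the Taylor expansion of $F(\cdot,z)$ at zero of degree $\lceil\gamma\rceil-1$. Each $\partial_z^jF(\cdot,z)$ has bounded $\mathcal C^\gamma$ norm, uniformly for $z\in[e^{-2B},e^{2B}]$. Hence $|\partial_z^jR(u,z)|\lesssim u^\gamma$, with a constant depending on $j$.

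The constant Taylor term contributes $g$ to $U_t$, and the other Taylor terms integrate to zero against $K_t$. A change of variables then gives

$$U_t-g=e^b\int K(v)R(tve^a,e^{b-a})\,dv=e^{b-a}\int_0^{e^B}K(ve^{-a})R(tv,e^{b-a})\,dv .$$

In the last integral, the first argument of $R$ does not involve $(a,b)$. We may therefore differentiate any number of times in $(a,b)$, and each derivative is $O(t^\gamma)$. ∎

It follows that $D_t:=U_{t/2}-U_t$ belongs to $t^\gamma\mathcal F$. Covering $\Psi$, $f_1$ and $f_2$ separately shows that the entropy of $\mathcal F$ at $\epsilon$ is $\lesssim1+\epsilon^{-2/k}+\epsilon^{-\nu}\lesssim1+\epsilon^{-\nu}$.

**The scales.** Put $\kappa'=\kappa_0+\kappa_2-\kappa_0\kappa_2/\nu$, so that $\kappa'\le\kappa$. Since $t_\circ\asymp\delta^{\kappa_0}$, substitution gives

$$nt_*\delta^2\asymp\delta^{-\kappa_2-(\kappa-\kappa')},\qquad\epsilon_{t_*}^{2+\nu}\asymp\delta^{2+\nu+\kappa-\kappa'},\qquad\epsilon_{t_\circ}^{2+\nu}\asymp\delta^{2+\nu+\kappa-\kappa_0}.$$

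Thus $(\epsilon_t)_{t\in\mathcal T^+}$ is a geometric sequence of length $O(\log n)$ whose two end terms are $O(\delta)$. Its ratio is a constant, equal to one exactly when $\kappa_0=\nu$. Consequently,

$$nt_*\delta^2\gtrsim\delta^{-\kappa_2},\qquad\epsilon_t\lesssim\delta\lesssim t^\gamma\quad(t\in\mathcal T^+),\qquad\sum_{t\in\mathcal T^+}\epsilon_t\lesssim\delta\ell_n. \tag{9}$$

**The responses.** The event and censoring hazards are bounded, so $1-y(u|x)\lesssim u$ on $[0,t_0]$. Conditionally on the first part of the sample, both (4) and (5) therefore satisfy $|Z_t|\lesssim1/t$ and $\mathbb E(Z_t^2|X)\lesssim1/t$. Under this conditioning, write $\mathbb E(Z_t|X)=U_t+\beta_t$. We claim that

$$\sum_{t\in\mathcal T^+}\mathbb E\|\beta_t\|\lesssim\delta. \tag{10}$$

For (5), $C$ is independent of $(X,T)$ and $G\ge1/2$ on $[0,t_0]$. Hence $|\beta_t|\lesssim\sup_{u\le t_0}|\hat G(u)-G(u)|$. The inequality of [2] states that, for a sample of size $N$ and an absolute constant $c$,

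$$\mathbb P\Big\{\sqrt N\sup_u\mathbb P(T>u)\,|\hat G(u)-G(u)|>x\Big\}\le2.5e^{-2x^2+cx}.$$

Since $\mathbb P(T>t_0)\ge1/2$, the sum in (10) is $\lesssim n^{-1/2}\log n\lesssim\delta$.

For (4), we have

$$\beta_t(x)=\int K_t(u)\{1-y(u|x)\}\{\tilde\lambda_t(u|x)-\lambda(u|x)\}\,du .$$

Define $\|f\|_t^2=t^{-1}\mathbb E\int_0^tf^2(u|X)y(u|X)\,du$. Cauchy–Schwarz and $y\ge1/2$ give

$$\|\beta_t\|\lesssim t\,\|\tilde\lambda_t-\lambda\|_t. \tag{11}$$

The loss (3) has mean $\|f-\lambda\|_t^2-\|\lambda\|_t^2$ and is bounded by $O(1/t)$. Moreover,

$$\mathbb E(Q_f-Q_{f'})^2\lesssim t^{-2}\,\mathbb E\int_0^t(f-f')^2(t+\lambda)\,y\,du\lesssim t^{-1}\|f-f'\|_t^2 .$$

So Lemma 4 applies with $V\asymp1/t$.

If $\kappa_1\le\kappa_2$, take $\sigma=1/2$. Otherwise, (A4)(b) lets us choose $\sigma\in(0,1/2]$ with

$$(\gamma-2+\sigma)\kappa_1+2\sigma\le2. \tag{12}$$

The baselines are uniformly Lipschitz. On $[0,t]$, two model hazards therefore differ by at most a constant times

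$$\|\lambda_0-\lambda_0'\|_\infty+t\|h_1-h_1'\|_\infty+\|h_2-h_2'\|_\infty ,$$

where primes denote the second model. Their entropy at $e_t:=\delta t^{\sigma-1}\ge\delta$ is thus

$$\lesssim\delta^{-\kappa_0}+\delta^{-\kappa_2}+t^{(2-\sigma)\kappa_1}\delta^{-\kappa_1}. \tag{13}$$

We show that (13) is $\lesssim nte_t^2=\delta^{-\kappa}t^{2\sigma-1}$. This holds for the first two terms, and for the third if $\kappa_1\le\kappa_2$. Otherwise $\nu=\kappa_1$, and the bound $\epsilon_t\lesssim\delta$ in (9) reads $\delta^{-\kappa_1}\lesssim\delta^{-\kappa}t^{1-\gamma\kappa_1}$. By (12), the third term is then

$$\lesssim\delta^{-\kappa}t^{1-(\gamma-2+\sigma)\kappa_1}\le\delta^{-\kappa}t^{2\sigma-1}.$$

Lemma 4 now gives $\mathbb E\|\tilde\lambda_t-\lambda\|_t\lesssim e_t$. By (11), $\mathbb E\|\beta_t\|\lesssim\delta t^\sigma$. Summing over the dyadic scales proves (10).

**The corrections.** Given the first part of the sample, the response in Step 2 has regression function $D_t+\beta_{t/2}-\beta_t$. By (9), the entropy of $t^\gamma\mathcal F$ at $\epsilon_t$, increased by one, is

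$$\lesssim(t^\gamma/\epsilon_t)^\nu=nt\epsilon_t^2 .$$

Lemma 4 yields $\mathbb E\|\hat D_t-D_t\|\lesssim\epsilon_t+\mathbb E\|\beta_{t/2}\|+\mathbb E\|\beta_t\|$. Hence, by (9) and (10),

$$\sum_{t\in\mathcal T}\mathbb E\|\hat D_t-D_t\|\lesssim\delta\ell_n. \tag{14}$$

**The final regression.** Condition on the first two parts. Since $\sum_t\|\hat D_t\|_\infty\lesssim\sum_tt^\gamma\lesssim1$, Lemma 4 applies to Step 3 with $V\asymp1/t_*$. By telescoping, the regression function $\mu$ of its response satisfies

$$\mu-g=(U_{t_\circ}-g)+\beta_{t_*}+\sum_{t\in\mathcal T}(\hat D_t-D_t).$$

Lemma 5 bounds the first term by $O(t_\circ^\gamma)=O(\delta)$. With (10) and (14), this gives $\mathbb E\|\mu-g\|\lesssim\delta\ell_n$.

The net in Step 3 approximates $g$ within $\delta$, and its entropy is $\lesssim\delta^{-\kappa_2}\lesssim nt_*\delta^2$. Lemma 4 therefore gives $\mathbb E\|\hat g-g\|\lesssim\delta\ell_n$. Both functions are at least $e^{-2B}$, so

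$$d(\hat h_2,h_2)\le\|\log\hat g-\log g\|\le e^{2B}\|\hat g-g\|.\qquad∎$$

### A.4 Proof of Theorem 3

Choose $m\asymp nr_n^2$ so that all hidden widths are at least $2m$. Let $P_X$ be uniform on $2m$ points of the first coordinate axis, at the positions $z_v=v/(3m)$ and $z_v+2/3$, for $1\le v\le m$.

We first show that, for large $n$, $\mathcal G$ realizes every assignment of values in $[-A,A]$ to these points. Let $f$ be the piecewise linear interpolant, extended as a constant at both ends. It is bounded by $A$, and it is a constant plus a combination of $2m$ hinge functions, with all coefficients at most $12Am$ in absolute value. Put $k=\lceil\log_2(12Am)\rceil$.

The first hidden layer computes the hinges. The second computes two copies each of $(2^{-k}f)_+$ and $(-2^{-k}f)_+$. Each of the next $k$ layers doubles these four values by adding the two copies, and the remaining layers pass them on. The output subtracts the negative part from the positive part. All parameters lie in $[-1,1]$, and $O(m+M)$ are nonzero. For large $n$, this number is at most $s$, and $k+2\le M$.

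Maximizing an unpenalized criterion is thus equivalent to maximizing a continuous function of the fitted values over $[-A,A]^{4m}$. By the measurable maximum theorem, we may fix a measurable maximizer $(\hat g_1[\mathcal D],\hat g_2[\mathcal D])$ for each data set $\mathcal D$.

Take the baseline of Lemma 3 with $t=(m/n)^{1/(2\gamma+1)}$, so that $\eta\asymp r_n^{2\gamma/(2\gamma+1)}$. Set

$$h_1(x)=c_1\phi(3x_1/2),\qquad h_2=-\eta h_1 .$$

For small $c_1$, Lemma 1 gives (A1). The function $h_1$ equals $c_1$ at each $z_v$ and zero at each $z_v+2/3$. This is the model in the theorem.

For $\omega\in\{0,1\}^m$, let $\pi_\omega$ exchange $z_v$ and $z_v+2/3$ whenever $\omega_v=1$. Applying $\pi_\omega$ to the observed features produces a data set $\pi_\omega\mathcal D$. Its law $P_\omega$ is that of the model with functions $h_i\circ\pi_\omega$. Lemma 3 does not require these functions to lie in the classes. It bounds the divergence between neighboring laws by a constant times $c_1^2nt\eta^2/m\le c_1^2$. Since the exchanges preserve means,

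$$d^2(h_2\circ\pi_\omega,h_2\circ\pi_{\omega'})=c_1^2\eta^2|\omega-\omega'|_1/m .$$

By Lemma 2, there is an $\omega$ such that, with probability at least $1/8$,

$$d\big(\hat g_2[\pi_\omega\mathcal D]\circ\pi_\omega,\ h_2\big)=d\big(\hat g_2[\pi_\omega\mathcal D],\ h_2\circ\pi_\omega\big)\ge c_1\eta/6 .$$

The criterion depends on the features only through the fitted values, and all values in $[-A,A]$ can be realized. Hence the pair $\hat g_i[\pi_\omega\mathcal D]\circ\pi_\omega$, $i=1,2$, agrees on the design with a maximizer for the original data $\mathcal D$. ∎

### A.5 Proof of Theorem 4

We randomize two nuisance functions jointly at a fine scale, a device used by Robins et al. [13] for missing data problems. Put

$$\zeta=n^{-\frac{1+1/\kappa_1}{5/2+\kappa_2}},\qquad\epsilon=n^{-2/\kappa_1},\qquad t=(\zeta/\epsilon)^{1/2},\qquad m=\lceil\zeta^{-\kappa_2}\rceil .$$

The condition $\kappa_1\ge4+2\kappa_2$ gives $t\le1$. Also $nt\zeta^2=\zeta^{-\kappa_2}$, so $m\le n$.

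Divide $[0,1]$ into $2m$ equal intervals, and place $\lceil4n^2/m\rceil$ equally spaced atoms across the middle half of each. Let $P_X$ be uniform on these atoms. There are at least $8n^2$ of them, with separation $\gtrsim n^{-2}$. Attach an independent fair bit $\xi_x$ to each atom.

For $\omega\in\{0,1\}^m$, let $h_2=c_2\zeta\omega_v$ on the atoms of interval $v\le m$, and let $h_2=0$ on the others. Set

$$h_1(x)=\xi_x\log(1+c_1\epsilon),\qquad\lambda_0(u)=1+c_1u .$$

For small $c_1,c_2$, Lemma 1(ii) extends $h_1,h_2$ to members of their classes, and (A2) holds.

At an atom with $h_2=b$ and bit $\xi$, the event hazard is $\mu_\xi(u)=e^b(1+c_1u+c_1^2\epsilon u\xi)$. Define

$$\bar\mu(u)=1+c_1u+\tfrac12c_1^2\epsilon u,\qquad w(u)=\frac12-\frac{(1-e^{-b})\bar\mu(u)}{c_1^2\epsilon}\cdot\frac u{u^2+t^2},$$

and let $\Gamma=-(\operatorname{logit}w)'-(\mu_1-\mu_0)$. On $[0,\tau]$,

$$|w-\tfrac12|+|w'|\lesssim\frac{b}{c_1^2\epsilon t^2}\le\frac{c_2}{c_1^2}.$$

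Choosing first $c_1$ and then $c_2$ small ensures that $w\in[\frac14,\frac34]$ and $|\Gamma|\le1$. Give the atom the censoring hazard $1+(\xi-w)\Gamma\in[0,2]$, and censor all remaining subjects at $\tau$. Then (A3) holds.

The total exit hazards for $\xi=1$ and $\xi=0$ differ by $-(\operatorname{logit}w)'$, and $w(0)=\frac12$. After averaging over the bit, we therefore have $\mathbb P(\xi=1\mid O\ge u,X)=w(u)$. The averaged law of one observation has censoring hazard exactly one, and event hazard

$$e^b\{1+c_1u+c_1^2\epsilon u\,w(u)\}=\bar\mu(u)\Big\{1+(e^b-1)\frac{t^2}{u^2+t^2}\Big\}.$$

These two cause-specific hazards determine the law of $(O,\Delta)$ given $X$, so (7) applies. Let $\bar P_\omega$ be the law of $n$ independent observations from this averaged model. The divergence between neighbors is $\lesssim c_2^2nt\zeta^2/m\le c_2^2$. For small $c_2$, their total variation distance is at most $1/4$.

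Let $P_\omega$ be the law of the actual sample, averaged over all the bits. Given distinct features $X_1,\ldots,X_n$, the sampled bits are independent, so $P_\omega$ and $\bar P_\omega$ have the same conditional law. A repeated feature has probability at most $\binom n2/(8n^2)\le1/16$. Neighboring laws $P_\omega$ are thus within $\frac14+\frac2{16}<\frac12$ in total variation.

Each $P_\omega$ is a mixture of models that satisfy (A1)–(A3) and share the same $h_2$. As in (8), the squared distance between these functions is $\gtrsim\zeta^2|\omega-\omega'|_1/m$. Lemma 2 completes the proof. ∎
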